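# Kalman Gains Are $\mathcal H_\infty$-Optimal Within the Sharp Factor $2n$ for State Estimation in Linear Parameter-Varying Systems, with Bounds for Unknown Inputs and Set Radii

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study discrete-time linear parameter-varying systems with $n$ states, measured parameters, and unknown inputs that satisfy the standard rank condition. A three-step input and state observer with Kalman gains is shown to be within a factor $2n$ of the optimal $\mathcal H_\infty$ level. This holds simultaneously for every parameter trajectory, horizon and time-varying weighting of the state error, and against all causal observers, linear or not. The constant $2n$ is the best possible for this observer. When input errors are also weighted, $2n+1$ suffices. We further show that the optimal $\mathcal H_\infty$ level determines the optimal $\ell_2$ gain from noise bounds to set radii within a factor $2(n+p_H)+1$, where $p_H$ is the rank of the unknown-input feedthrough, and that this factor cannot be lowered below $2n-1$. Peak radii behave differently. If process noise acts on every coordinate and the optimal level for the state is at most $\kappa$ times its scale, a fading-memory version of the observer has radii within $O(\sqrt\kappa)$ of minimax. In the worst case, this order is unavoidable for observers within a constant factor of the optimal $\mathcal H_\infty$ level.

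## I. Introduction

A monitor for a cyber-physical system under attack has to bound the state and the attack signal without a model of the attacker. The available information on the noise is usually a bound at each time step. The observer, however, is commonly designed by minimizing an $\mathcal H_\infty$ norm, because that problem is tractable [1]–[3].

For linear parameter-varying (LPV) systems, this practice raises two questions. How much does $\mathcal H_\infty$ synthesis gain over a Kalman gain, which needs no optimization? And what does an energy gain say about the size of the sets? This paper answers both questions with nearly matching upper and lower bounds.

*Literature review.* Khajenejad and Yong [1], building on [2], design a set-valued input and state observer for polytopic systems through linear matrix inequalities (LMIs) with a constant gain. Their radii converge under an additional contraction condition, and they suggest giving up $\mathcal H_\infty$ optimality to enforce it. Later LMI tests are exact within a class of Lyapunov functions [4], and regret-optimal designs compare an observer with a noncausal one [5]. Minimum-variance filters for unknown inputs are developed in [6], [7], and ellipsoidal bounds from fading-memory filters go back to [8].

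The optimal $\mathcal H_\infty$ level of a time-varying system is classical [9], [10]. The closest result on the Kalman filter is due to Hassibi and Kailath [11]. They bound its gain by 2 when the estimated signal is the noiseless measurement itself. For other signals, triangular truncation [12] gives a factor that grows logarithmically with the horizon.

For time-invariant systems, both the $\mathcal H_\infty$ norm and the $\ell_1$ norm of the impulse response are bounded, apart from feedthrough, by twice the sum of the Hankel singular values [13]–[15]. Factors linear in $n$ can be deduced from this in the stationary case; see also [16]. The corresponding time-varying bounds depend on how the singular values vary in time [17], [18]. The exception is the case of one state, which is Muckenhoupt's weighted Hardy inequality [19].

*Contributions.* We first prove that the bound by twice the sum of the Hankel singular values holds under arbitrary time variation (Theorem 1). Under the rank condition (3) below, we then obtain the following results.

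1. Kalman gains are $\mathcal H_\infty$-optimal within $2n$ for all state weights and within $2n+1$ for all joint weights (Theorem 2). The constant $2n$ is sharp for these gains, and every single observer can be forced to lose $0.8\sqrt n$ on some weight (Theorem 4).
2. The $\mathcal H_\infty$ level controls the set radii in the mean-square sense, within a factor linear in the dimension (Theorem 3). For state weights without unknown-input feedthrough, the best factor lies between $2n-1$ and $2n$.
3. With process noise on every coordinate, the worst-case loss in peak radius of nearly $\mathcal H_\infty$-optimal observers has the order of the square root of the normalized $\mathcal H_\infty$ level (Theorems 5 and 6).

To our knowledge, these time-varying results are new.

*Notation.* $\|\cdot\|$ denotes the Euclidean norm, its induced matrix norm, or the $\ell_2$ norm of a finite sequence. The nuclear norm $\|M\|_*$ is the sum of the singular values of $M$, and $M^\dagger$ is its pseudoinverse.

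## II. Problem Statement

***System Assumptions.*** For $k=0,\dots,K$, consider
$$
\begin{aligned}
x_{k+1}&=A_kx_k+B_ku_k+Gd_k+w_k,\\
y_k&=Cx_k+D_ku_k+Hd_k+v_k,
\end{aligned}\tag{1}
$$
where $x_k\in\mathbb R^n$, $d_k\in\mathbb R^p$, and
$$(A_k,B_k,D_k)=\sum_{i=1}^N\lambda_{i,k}(A^i,B^i,D^i).$$
The input $u_k$ and the convex weights $\lambda_{i,k}$ are known at time $k$. We call $\lambda$ the *schedule*. Our upper bounds do not use the polytopic form, so they hold for any sequence $A_k$.

Given scales $\delta_0,\eta_w,\eta_v\ge0$ and an initial estimate $\hat x_0$, the normalized noise $\omega_k=(\omega_k^w,\omega_k^v)$ enters through
$$x_0=\hat x_0+\delta_0\omega_0^w,\qquad w_{k-1}=\eta_w\omega_k^w,\qquad v_k=\eta_v\omega_k^v .$$
The noise model of [1] bounds each half of $\omega_k$ by one. It therefore lies between the bounds $\|\omega_k\|\le1$ and $\|\omega_k\|\le\sqrt2$.

***Unknown Input (or Attack) Signal Assumptions.*** The sequence $d$ is arbitrary. The quantity to be estimated at time $k$ is $s_k=(x_k,d_{k-1})$, with $d_{-1}=0$.

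***Performance Measures.*** An *observer* $\mathcal O$ is any family of maps $(y_0,\dots,y_k)\mapsto\hat s_k$. A *weight* is a sequence $W=(W_k)$ of matrices acting on $s_k$. It is a *state weight* if it acts only on $x_k$, and an *input weight* if it acts only on $d_{k-1}$.

Fix a schedule and a horizon. The $\mathcal H_\infty$ level $\gamma(\mathcal O;W)$ is the least $\gamma$ such that
$$\sum_{k=0}^K\|W_k(s_k-\hat s_k)\|^2\le\gamma^2\sum_{k=0}^K\|\omega_k\|^2\quad\text{for all }\omega,d.\tag{2}$$
Let $\gamma^\star(W)$ be its infimum over all observers. These may be nonlinear and may know $W$ and the whole schedule in advance.

For noise bounds $\|\omega_k\|\le b_k$, let $r_k(\mathcal O;W,b)$ be the supremum of $\|W_k(s_k-\hat s_k)\|$ over all admissible $\omega$ and all $d$. This is the least radius that is valid around $\hat s_k$ for all data. Its infimum over observers is the *minimax radius* $\rho_k(W,b)$. The gains from bounds to radii are
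$$\Gamma(\mathcal O;W)=\sup_{b\ne0}\frac{\|r(\mathcal O;W,b)\|}{\|b\|},\qquad \Gamma^\star(W)=\sup_{b\neq0}\frac{\|\rho(W,b)\|}{\|b\|}.$$

**Problem 1.** *Determine how close one fixed-order observer can come to $\gamma^\star(W)$ for all weights and schedules at once, and what its $\mathcal H_\infty$ level implies for its radii.*

## III. Preliminary Material

### A. System Transformation

We use the decomposition of [1], [2]. Let $p_H=\operatorname{rk}H$ and $H=U_1\Sigma V_1^\top$, where $\Sigma$ is invertible and $[U_1\ U_2]$, $[V_1\ V_2]$ are orthogonal. For $i=1,2$, put
$$d_{i,k}=V_i^\top d_k,\quad G_i=GV_i,\quad C_i=U_i^\top C,\quad v_{i,k}=U_i^\top v_k,\quad z_{i,k}=U_i^\top(y_k-D_ku_k).$$
Then
$$z_{1,k}=C_1x_k+\Sigma d_{1,k}+v_{1,k},\qquad z_{2,k}=C_2x_k+v_{2,k}.$$
Throughout, we assume
$$\operatorname{rk}(C_2G_2)=p-p_H,\tag{3}$$
and set $M_2=(C_2G_2)^\dagger$. If (3) fails, an arbitrarily large $d_{2,k-1}\in\ker C_2G_2$ can be hidden through time $k$, so no observer bounds the input error. The condition is vacuous when $p=0$.

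### B. A Hankel Inequality for Time-Varying Systems

Let $T=(T_{ts})_{0\le s,t\le K}$ be a block matrix. Its *corner* at $\tau$ is
$$T^{[\tau]}=(T_{ts})_{t\ge\tau,\ s\le\tau}.$$
For a causal system, this is the Hankel operator at time $\tau$, including the current sample. Let $|T|$ be the scalar matrix with entries $\|T_{ts}\|$ for $s\le t$ and zero otherwise.

**Theorem 1 (Time-Varying Hankel Bound).** *Every finite block matrix satisfies*
$$\big\|\,|T|\,\big\|\le2\max_\tau\|T^{[\tau]}\|_* .$$
*In particular, the same bound holds for the norm of the lower triangular part of $T$.*

All proofs are in the Appendix.

## IV. Fixed-Order Simultaneous Input and State Set-Valued Observers

### A. Set-Valued Observer Design

We keep the three-step structure of [1], [6], [7]. The final gain varies with time and corrects both estimates. Start from $\hat s_0^\star=(\hat x_0^\star,0)$ with $\hat x_0^\star=\hat x_0$, and apply the first two steps for $k\ge1$.

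*Unknown Input Estimation:*
$$
\begin{aligned}
\hat d_{1,k-1}&=\Sigma^{-1}(z_{1,k-1}-C_1\hat x_{k-1|k-1}),\\
\hat d_{2,k-1}&=M_2(z_{2,k}-C_2\hat x_{k|k-1}).
\end{aligned}\tag{4a}
$$

*Time Update:*
$$
\begin{aligned}
\hat x_{k|k-1}&=A_{k-1}\hat x_{k-1|k-1}+B_{k-1}u_{k-1}+G_1\hat d_{1,k-1},\\
\hat x_k^\star&=\hat x_{k|k-1}+G_2\hat d_{2,k-1},\\
\hat s_k^\star&=(\hat x_k^\star,\ V_1\hat d_{1,k-1}+V_2\hat d_{2,k-1}).
\end{aligned}\tag{4b}
$$

*Measurement Update:*
$$\nu_k=z_{2,k}-C_2\hat x_k^\star,\qquad \hat s_k=(\hat x_{k|k},\hat d_{k-1})=\hat s_k^\star+L_k\nu_k.\tag{4c}$$

A tilde denotes a true value minus its estimate, with $\tilde x_k=x_k-\hat x_{k|k}$. Since $M_2C_2G_2=I$,
$$
\begin{aligned}
\tilde d_{1,k-1}&=-\Sigma^{-1}(C_1\tilde x_{k-1}+v_{1,k-1}),&
e_k&:=A_{k-1}\tilde x_{k-1}+G_1\tilde d_{1,k-1}+w_{k-1},\\
\tilde d_{2,k-1}&=-M_2(C_2e_k+v_{2,k}),&
\tilde x_k^\star&=e_k+G_2\tilde d_{2,k-1},
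\end{aligned}
$$
and $\nu_k=C_2\tilde x_k^\star+v_{2,k}$. Regroup the noise as
$$\xi_k=(U_1^\top\omega_{k-1}^v,\ \omega_k^w,\ U_2^\top\omega_k^v),$$
omitting the first entry at $k=0$. The preceding equations define matrices $\Phi_k,\Psi_k$ with
$$\begin{bmatrix}\tilde s_k^\star\\ \nu_k\end{bmatrix}=\Phi_k\tilde x_{k-1}+\Psi_k\xi_k,\qquad \tilde s_k=\tilde s_k^\star-L_k\nu_k,\tag{5}$$
where the term in $\Phi_0$ is absent. The errors do not depend on $d$.

Call a trajectory of (1) with $u=0$ and $\hat x_0=0$ *silent until $\tau$* if $y_0=\dots=y_\tau=0$. The next lemma adapts the classical characterization [9], [10] to unknown inputs.

**Lemma 1 (Optimal Level).** *$\gamma^\star(W)$ is the least constant for which*
$$\sum_{k\le\tau}\|W_ks_k\|^2\le\gamma^\star(W)^2\sum_{k\le\tau}\|\omega_k\|^2\tag{6}$$
*holds for every $\tau\le K$ and every trajectory silent until $\tau$. Every level above $\gamma^\star(W)$ is achieved by (4) with suitable gains.*

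The gains in Lemma 1 depend on $W$ and on the level. The following gains depend on neither.

**Algorithm 1 (Observer $\mathcal O_\theta$, $0<\theta\le1$).** Set $P_{-1}^x=0$. At each time $k$:

1. Form
$$\begin{bmatrix}\Pi^{ss}&\Pi^{s\nu}\\ \Pi^{\nu s}&\Pi^{\nu\nu}\end{bmatrix}=\theta^{-2}\Phi_kP_{k-1}^x\Phi_k^\top+\Psi_k\Psi_k^\top .$$
2. Set $L_k=\Pi^{s\nu}(\Pi^{\nu\nu})^\dagger$ and $P_k=\Pi^{ss}-L_k\Pi^{\nu s}$. Let $P_k^x$ and $P_k^d$ be the diagonal blocks of $P_k$.
3. Apply (4).

The observer $\mathcal O_1$ uses Kalman gains, and it is the ordinary Kalman filter when $p=0$. Values $\theta<1$ give fading memory. No future parameter values are used.

### B. Simultaneous $\mathcal H_\infty$ Near-Optimality

**Theorem 2 (Kalman Gains).** *Assume (3). For every schedule, horizon and weight,*
$$\gamma(\mathcal O_1;W)\le(2n+1)\,\gamma^\star(W).$$
*For every state weight,*
$$\gamma(\mathcal O_1;W)\le2n\,\gamma^\star(W).$$

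No stability, detectability or bound on the parameter rate is required. Since the gains do not depend on $K$, the bounds extend to the infinite horizon. They also survive a supremum over schedules. Thus $\mathcal O_1$ has a finite worst-case level whenever any observer does, whether or not an LMI certifies it.

### C. Radii of Set-Valued Estimates

The radius at each time is attained by its own worst-case noise, whereas (2) uses one noise sequence for all times. The next theorem bounds the resulting discrepancy.

**Theorem 3 (Mean-Square Radii).** *Assume (3). For every schedule, horizon and weight, and every observer of the form (4) with gains independent of the measurements,*
$$\Gamma(\mathcal O;W)\le\big(2(n+p_H)+1\big)\gamma(\mathcal O;W).$$
*Moreover,*
$$\gamma^\star(W)\le\Gamma^\star(W)\le\big(2(n+p_H)+1\big)\gamma^\star(W).$$
*For state weights, both factors can be replaced by $2(n+p_H)$.*

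With constant noise bounds, this controls the root-mean-square radius over time. It therefore supports the design criterion of [1] without a contraction condition.

**Theorem 4 (Sharpness).** *Let $n\ge1$ and $\epsilon>0$.*

*(a) There are a horizon and an observable time-invariant system with $n$ states, one sensor and $p=0$ such that, for $W_k=I$,*
$$\gamma(\mathcal O_1;W)\ge(2n-\epsilon)\gamma^\star(W),\qquad \Gamma^\star(W)\ge(2n-1-\epsilon)\gamma^\star(W).$$

*(b) There are a horizon and an observable time-invariant system with $n$ states and $p=0$ such that every observer $\mathcal O$ satisfies*
$$\gamma(\mathcal O;W)\ge0.8\sqrt n\,\gamma^\star(W)$$
*for some time-varying state weight $W$.*

*Both constructions have $\eta_w=0$ and $\gamma^\star(W)>0$.*

We now turn to recursively computable radii at individual times. Let $\rho_k^x$ and $\rho_{k-1}^d$ be the minimax radii of $x_k$ and $d_{k-1}$ at time $k$ for $b\equiv1$. Let $\gamma_x^\star$ be the optimal level for the unweighted state error.

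**Theorem 5 (Peak Radii).** *Assume (3) and $\eta_w>0$, and suppose that $\gamma_x^\star\le\kappa\eta_w$ for some $\kappa\ge1$. Choose $\epsilon\in(0,1)$, and set $\theta=1-\epsilon/\kappa$ and $c_\epsilon=(1-\epsilon)^{-2}$.*

*(a) For every state weight and every input weight,*
$$\gamma(\mathcal O_\theta;W)\le c_\epsilon(2n+1)\gamma^\star(W).$$

*(b) If $\|\omega_k\|\le1$ for all $k$, then $x_k$ and $d_{k-1}$ lie in the balls around $\hat x_{k|k}$ and $\hat d_{k-1}$ with radii*
$$\delta_k^x=\sqrt{2\kappa\|P_k^x\|/\epsilon},\qquad \delta_{k-1}^d=\sqrt{2\kappa\|P_k^d\|/\epsilon}.$$

*(c) These radii satisfy*
$$\delta_k^x\le c_\epsilon\sqrt{2\kappa/\epsilon}\,\min\{\rho_k^x,\kappa\eta_w\},\qquad \delta_{k-1}^d\le c_\epsilon\sqrt{2\kappa/\epsilon}\,\rho_{k-1}^d .$$

When $\eta_w>0$, any $\mathcal H_\infty$-observer for the state that is valid for all schedules supplies such a $\kappa$. The state radii of $\mathcal O_\theta$ are then bounded uniformly in time.

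**Theorem 6 (Unavoidable Peak Loss).** *For every integer $m\ge1$ and every $\alpha\ge1$, there is a system (1) with $n=N=2$, $p=0$, Schur-stable constituents and unit noise scales that has the following properties.*

*(a) On every schedule and horizon, $\gamma_x^\star\le2m$ and $\rho_k^x\le10\alpha m$.*

*(b) On one schedule with $K=m$, every observer whose unweighted state level is at most $2\alpha m$ has a state error of at least $m^{3/2}/3$ for some noise with $\|\omega_k\|\le1$.*

**Remark 1.** Put $\kappa=2m$. Staying within a factor $\alpha$ of the optimal $\mathcal H_\infty$ level then costs a factor of at least $\sqrt\kappa/(43\alpha)$ in peak radius. Hence the orders $\sqrt\kappa$ and $\kappa^{3/2}$ for the state radii in Theorem 5 are sharp. The trade-off anticipated in [1] is real, although it concerns the size of the radii rather than their boundedness. Theorem 6 requires (2) for all noise sequences. It does not cover nonlinear observers that satisfy (2) only within a prescribed peak bound.

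## V. Illustrative Example

Take $p=0$, $\eta_w=0$, $\eta_v=1$ and a small $\delta_0>0$, with
$$A=\operatorname{diag}(1/a_1,1/a_2),\qquad C=[c_1\ \ c_2],\qquad W_k=[-c_1\ \ c_2],$$
where $c_i=\sqrt{1-a_i^2}$. Put $j=c_1c_2/(1-a_1a_2)$. The computation in Appendix E gives
$$\gamma^\star(W)\le\sqrt{\frac{1+j}{1-j}},\qquad \lim_{K\to\infty}\gamma(\mathcal O_1;W)\ge\frac{2+a_1+a_2}{\sqrt{1-j^2}}.$$
The long-horizon ratio is therefore at least $(2+a_1+a_2)/(1+j)$.

| $a_1$ | $a_2$ | Lower bound on the ratio | Upper bound from Theorem 2 |
|---|---|---|---|
| 0.5 | 0.9 | 2.01 | 4 |
| 0.9 | 0.999 | 3.26 | 4 |
| 0.99 | 0.999999 | 3.91 | 4 |

The Kalman filter performs worst when the modes have widely separated time scales and a constant sensor bias drives all their errors in the same output direction.

## VI. Conclusion

Under the standard rank condition, Kalman gains are $\mathcal H_\infty$-optimal within the sharp factor $2n$ for all state weights and schedules, and within $2n+1$ when input errors are included. The $\mathcal H_\infty$ level governs mean-square set radii up to a factor linear in the dimension. For peak radii, with process noise on every coordinate, near-optimality in $\mathcal H_\infty$ has a worst-case price of order $\sqrt\kappa$.

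We have not determined whether $2n+1$ is sharp for joint weights. The best factor that an arbitrary single observer can achieve over all state weights also remains open, between $0.8\sqrt n$ and $2n$.

## Appendix: Proofs

Subtracting the nominal trajectory, we take $u=0$ and $\hat x_0=0$ throughout.

### A. Proof of Theorem 1

As in the time-invariant argument of [15], we test Hankel operators against reflections. The new step is to reparametrize the input and output time axes separately, using the energies of the two test vectors.

Since $|T|$ is entrywise nonnegative, it suffices by continuity to bound $\sum_{s\le t}\alpha_t\beta_s\|T_{ts}\|$ for unit vectors $\alpha,\beta$ with positive entries.

Partition $[0,1)$ into consecutive intervals $\mathcal I_0,\dots,\mathcal I_K$ of lengths $\beta_s^2$. Partition it also into consecutive intervals $\mathcal J_0,\dots,\mathcal J_K$ of lengths $\alpha_t^2$. For $c\in[0,2]$, let $m_{ts}(c)$ be the length of $\{r\in\mathcal I_s:c-r\in\mathcal J_t\}$. Then
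$$\int_0^2m_{ts}(c)\,dc=\alpha_t^2\beta_s^2,\qquad\sum_sm_{ts}(c)\le\alpha_t^2,\qquad\sum_tm_{ts}(c)\le\beta_s^2 .$$
Consequently,
$$\sum_{s\le t}\alpha_t\beta_s\|T_{ts}\|=\int_0^2\sum_{s\le t}\frac{m_{ts}(c)}{\alpha_t\beta_s}\|T_{ts}\|\,dc.\tag{7}$$

Fix $c$, and call $(t,s)$ *active* if $s\le t$ and $m_{ts}(c)>0$. If no pair is active, the integrand is zero. Otherwise, choose an active pair $(t',\tau)$ with the largest second index.

Because $c-r$ decreases in $r$, any active pair $(t,s)$ with $s<\tau$ has $t\ge t'\ge\tau$. An active pair with $s=\tau$ also has $t\ge\tau$. Hence all active pairs lie in the corner at $\tau$.

Choose $O_{ts}$ with $\|O_{ts}\|\le1$ and $\operatorname{tr}(O_{ts}^\top T_{ts})=\|T_{ts}\|$. Let $R$ have blocks $m_{ts}O_{ts}/(\alpha_t\beta_s)$ at active pairs and zero blocks elsewhere in the corner. For block vectors $f,g$, the Cauchy–Schwarz inequality gives
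$$|f^\top Rg|\le\Big(\sum_{t,s}m_{ts}\frac{\|f_t\|^2}{\alpha_t^2}\Big)^{1/2}\Big(\sum_{t,s}m_{ts}\frac{\|g_s\|^2}{\beta_s^2}\Big)^{1/2}\le\|f\|\|g\|.$$
Thus $\|R\|\le1$, and the integrand in (7) equals $\operatorname{tr}(R^\top T^{[\tau]})\le\|T^{[\tau]}\|_*$. Integration proves the inequality.

The last assertion holds because the norm of a block matrix is at most the norm of its matrix of block norms. ∎

### B. Proof of Lemma 1

For any gains in (4), let
$$\mathcal S_\tau=\{\xi:\nu_0=\dots=\nu_\tau=0\}.$$
We first establish a fact that is also used later.

**(S)** *For each $\xi\in\mathcal S_\tau$, there is a trajectory silent until $\tau$ with regrouped noise $\xi_0,\dots,\xi_\tau$, with $U_1^\top\omega_\tau^v=0$, and with $s_k=\tilde s_k(\xi)$ for $k\le\tau$. Its noise energy through $\tau$ is $\sum_{k\le\tau}\|\xi_k\|^2$.*

To see this, successively choose $d_{2,k-1}$ so that $M_2z_{2,k}=0$, and $d_{1,k}$ so that $z_{1,k}=0$. These choices are possible because $M_2C_2G_2=I$ and $\Sigma$ is invertible. By (5), they do not change the innovations. If the previous estimates vanish, (4) gives $\hat s_k^\star=0$, $z_{2,k}=\nu_k=0$ and $\hat s_k=0$. Induction proves (S).

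Let $\gamma^\circ$ be the least constant in (6). A silent trajectory and its negative, both continued with zero noise, produce the same estimates through $\tau$. Apply (2) to both and use
$$\|W_k(s_k-\hat s_k)\|^2+\|W_k(-s_k-\hat s_k)\|^2\ge2\|W_ks_k\|^2 .$$
This gives $\gamma^\circ\le\gamma^\star(W)$.

For the converse, fix $\gamma>\gamma^\circ$ and define
$$Q_k=\sum_{j\le k}\big(\gamma^2\|\xi_j\|^2-\|W_j\tilde s_j\|^2\big)$$
on the space of $(\xi_0,\dots,\xi_k)$. We choose the gains inductively so that $Q_k$ is positive definite and the components of $\tilde s_k$ are orthogonal to those of $\nu_0,\dots,\nu_k$ in the inner product dual to $Q_k$.

Suppose that this holds at $k-1$, with $Q_{-1}=0$ on the zero space. Use the inner product $Q=Q_{k-1}+\gamma^2\|\xi_k\|^2$. Both $\tilde x_{k-1}$ and $\xi_k$ are orthogonal to the earlier innovations. By (5), so are $\tilde s_k^\star$ and $\nu_k$. Choose $L_k$ to make $\tilde s_k$ orthogonal to $\nu_k$ as well. Then $\tilde s_k$ vanishes on the $Q$-orthogonal complement of $\mathcal S_k$.

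Write $\xi=\xi'+\xi''$, with $\xi'\in\mathcal S_k$ and $\xi''$ in that complement. By (S),
$$Q_k(\xi)=Q_k(\xi')+Q(\xi'')\ge\big(\gamma^2-(\gamma^\circ)^2\big)\|\xi'\|^2+Q(\xi'').$$
Thus $Q_k$ is positive definite. The equality also shows that $\mathcal S_k$ has the same orthogonal complement under $Q_k$ as under $Q$, so the required orthogonality persists.

Finally, $Q_K\ge0$ and $\|\xi\|\le\|\omega\|$ imply (2). ∎

### C. Proof of Theorem 2

We treat all $\theta\in(0,1]$ at once. Use the coordinates $\zeta_k=\theta^{-k}\xi_k$ with the Euclidean inner product, and define $E_k$ by
$$\theta^{-k}\tilde s_k=E_k\zeta .$$
Let $E_k^x$ and $E_k^d$ be its state and input parts.

By induction from (5), the block matrix in Algorithm 1 is the Gram matrix of the components of $\theta^{-k}(\tilde s_k^\star,\nu_k)$. These components are orthogonal to the earlier innovations, and $L_k$ removes the projection of $\tilde s_k^\star$ onto the current one. Hence $E_kE_k^\top=P_k$, and the rows of $E_k$ lie in $\mathcal S_k$.

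Let $\gamma_\theta(W)$ be the least constant such that
$$\sum_{k\le\tau}\|W_kE_k\zeta\|^2\le\gamma_\theta(W)^2\|\zeta\|^2\quad\text{for all }\tau\le K,\ \zeta\in\mathcal S_\tau .\tag{8}$$

**Lemma 2.** *$\gamma(\mathcal O_\theta;W)\le(2n+1)\gamma_\theta(W)$. For state weights, the factor is $2n$.*

*Proof.* Let $\mathcal X_\tau$ be the row space of $E_\tau^x$. It has dimension at most $n$, lies in $\mathcal S_\tau$, and involves only $\zeta_0,\dots,\zeta_\tau$. Define
$$\mathcal G_\tau=\mathcal X_\tau\oplus\{\zeta:\zeta_0=\dots=\zeta_\tau=0\},$$
with $\mathcal G_{-1}$ the whole space and $\mathcal G_{K+1}=\{0\}$.

By (5), the rows of $E_\tau$ lie in $\mathcal G_{\tau-1}$. Thus $\mathcal G_\tau\subseteq\mathcal G_{\tau-1}$, and the spaces
$$\mathcal B_r=\mathcal G_r\ominus\mathcal G_{r+1},\qquad -1\le r\le K,$$
form an orthogonal decomposition of the whole space.

Let $T\zeta=(W_kE_k\zeta)_k$, and let $T_{kr}$ be the restriction of $W_kE_k$ to $\mathcal B_r$. Then $T_{kr}=0$ for $r<k-1$. For a state weight, $T_{k,k-1}=0$ as well, because the rows of $E_k^x$ lie in $\mathcal G_k$.

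The blocks with $k\le\tau\le r$ represent the restriction of $(W_kE_k)_{k\le\tau}$ to $\mathcal G_\tau$. This map vanishes on the second summand of $\mathcal G_\tau$. By (8), its norm on $\mathcal X_\tau$ is at most $\gamma_\theta(W)$. Its nuclear norm is therefore at most $n\gamma_\theta(W)$. Theorem 1, applied to the transpose, bounds the part of $T$ with $r\ge k$ by $2n\gamma_\theta(W)$.

The remaining subdiagonal has norm at most $\max_k\|W_kE_k\|$. This is at most $\gamma_\theta(W)$, since the rows of $E_k$ lie in $\mathcal S_k$. Thus $\|T\|\le g$, where $g$ is the claimed bound.

By causality, for each $\tau\le K$,
$$\sum_{k\le\tau}\theta^{-2k}\|W_k\tilde s_k\|^2\le g^2\sum_{k\le\tau}\theta^{-2k}\|\xi_k\|^2 .$$
Multiply this by $\theta^{2\tau}-\theta^{2\tau+2}$ for $\tau<K$, and by $\theta^{2K}$ for $\tau=K$. Summing over $\tau$ removes the exponential weights. Since $\|\xi\|\le\|\omega\|$, (2) follows. ∎

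For $\theta=1$, (S) and (6) give $\gamma_1(W)\le\gamma^\star(W)$. This proves Theorem 2. ∎

### D. Proof of Theorem 3

Write $W_k\tilde s_k=\sum_{j\le k}T_{kj}\omega_j$ and $\gamma=\|T\|=\gamma(\mathcal O;W)$. Then
$$r_k\le\sum_{j\le k}\|T_{kj}\|b_j,$$
so $\Gamma(\mathcal O;W)\le\|\,|T|\,\|$.

By (5), the errors after time $\tau$ depend on $\omega_0,\dots,\omega_\tau$ only through $(\tilde x_\tau,U_1^\top\omega_\tau^v)$. Hence $(T_{kj})_{k>\tau\ge j}$ has rank at most $n+p_H$, and its norm is at most $\gamma$.

Apply Theorem 1 to the shifted matrix $(T_{k+1,j})_{0\le j,k<K}$. It bounds the strictly lower triangular part of $|T|$ by $2(n+p_H)\gamma$. The diagonal adds at most $\gamma$. For state weights, the row $k=\tau$ factors through the same variables, so Theorem 1 applies directly and gives $2(n+p_H)\gamma$.

Since $\Gamma^\star(W)\le\Gamma(\mathcal O;W)$, Lemma 1 gives the upper bound on $\Gamma^\star(W)$.

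For the lower bound, take a trajectory silent until $\tau$ whose noise obeys $b$. No observer distinguishes it from its negative through $\tau$, so
$$\rho_k(W,b)\ge\|W_ks_k\|,\qquad k\le\tau.\tag{9}$$
Choose $b_k=\|\omega_k\|$ for $k\le\tau$ and $b_k=0$ afterwards. Lemma 1 then gives $\Gamma^\star(W)\ge\gamma^\star(W)$. ∎

### E. Proof of Theorem 4

For an integer $q\ge2$ and $1\le j\le n$, put
$$\ell_j=q^j,\qquad a_j=e^{-1/\ell_j},\qquad c_j=\sqrt{1-a_j^2}.$$
Let $F=\operatorname{diag}(a_j)$ and $c=[c_1\ \cdots\ c_n]$, and define
$$J=\sum_{i\ge0}F^ic^\top cF^i,\qquad J_{ij}=\frac{c_ic_j}{1-a_ia_j}.$$
The diagonal entries of $J$ are one. For $i<j$,
$$J_{ij}\le2\sqrt{(1-a_j)/(1-a_i)}.$$
Hence $J\to I$ and $a_j\to1$ as $q\to\infty$. In both parts, take $A=F^{-1}$, $\eta_v=1$ and $\eta_w=0$.

*Part (a).* Let $C=c$. The system is observable because the $a_j$ are distinct and the $c_j$ are nonzero. Put
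$$S=\operatorname{diag}\big((-1)^{n-j}\big),\qquad h=cS,\qquad W=\big(h^\top h+(c_n^2/q)I\big)^{1/2}.$$
The required system has state $Wx$, so that its unweighted state error is $W\tilde x$. We compute in the coordinates $x$. The initial energy is $x_0^\top W^2x_0/\delta_0^2$. Choose $\delta_0>0$ so small that $W^2/\delta_0^2\succeq FJF$.

A trajectory silent until $\tau$ has $x_k=F^{\tau-k}\chi$ and $v_k=-cx_k$, where $\chi=x_\tau$. Its noise energy is at least
$$\chi^\top\Big(F^{\tau+1}JF^{\tau+1}+\sum_{i=0}^\tau F^ic^\top cF^i\Big)\chi=\chi^\top J\chi .$$
Moreover,
$$\sum_{k\le\tau}\|Wx_k\|^2\le\chi^\top SJS\chi+\|\chi\|^2/q .$$
By Lemma 1, for every horizon,
$$(\gamma^\star)^2\le\frac{\|J\|+1/q}{\lambda_{\min}(J)},\tag{10}$$
and the right side tends to one as $q\to\infty$.

For the Kalman filter, $J_k=(P_k^x)^{-1}$ satisfies
$$J_k=FJ_{k-1}F+c^\top c,\qquad J_k\tilde x_k=FJ_{k-1}\tilde x_{k-1}-c^\top v_k .$$
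With $x_0=0$ and $v_k\equiv-1$, we obtain $J_k\to J$ and
$$\tilde x_k\to\bar x=J^{-1}(I-F)^{-1}c^\top .$$
Put $\mu_j=c_j\bar x_j$. The equation for $\bar x$ says that
$$\sum_j\mu_jf(a_j)=f(1)$$
for each $f(z)=1/(1-a_iz)$, and hence for their span. By partial fractions, this span contains
$$f(z)=\frac1{1-a_jz}\prod_{i\ne j}\frac{z-a_i}{1-a_iz}.$$
Substitution gives
$$\mu_j=(1+a_j)\prod_{i\ne j}\frac{1-a_ia_j}{a_j-a_i}.$$
Every factor in the product has modulus at least one, and the product has sign $(-1)^{n-j}$. Thus
$$\|W\bar x\|\ge h\bar x=\sum_j|\mu_j|\ge\sum_j(1+a_j).$$
The noise energy is $K+1$, so the limiting Kalman level is at least $\sum_j(1+a_j)$.

For the radii, choose $\chi$ with $c_n\chi_n=1$ and $c_j\chi_j=2(-1)^{n-j}$ for $j<n$. The partial sums of these coefficients, taken from $j=n$ downward, are $\pm1$. Summation by parts gives
$$|cF^i\chi|\le a_n^i\le1\qquad(i\ge0).$$
For all sufficiently large $\tau$, the silent trajectory ending at $\chi$ therefore obeys $\|\omega_k\|\le1$, since its initial noise $\omega_0$ tends to zero. By (9),
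$$\rho_\tau\ge h\chi=2n-1 .$$
Taking $b\equiv1$ shows that the limiting value of $\Gamma^\star$ is at least $2n-1$. Choose $q$ large, then $K$ large, and use (10).

*Part (b).* Take $C=\operatorname{diag}(c_j)$, $\delta_0=1$ and $K+1=\ell_n$. For each $j$, split the horizon into consecutive blocks of length $\ell_j$.

To a block ending at $\tau$, associate the trajectory whose $j$th state coordinate is $a_j^{\tau-k}$ and whose other coordinates vanish. Set $v_k=-Cx_k$ for $k\le\tau$, and $v_k=0$ afterwards. This trajectory is silent until $\tau$, and its noise energy is $1+a_j^{2\tau}c_j^2\le1+c_1^2$.

Add all these trajectories with amplitudes $\sqrt{\ell_j/\ell_n}$ and independent uniform signs. Then
$$\mathbb E\|\omega\|^2\le n(1+c_1^2).$$
Let $\sigma_{j,k}$ be the sign of the block of coordinate $j$ that contains $k$, and define
$$W_k=[c_1\sigma_{1,k}\ \cdots\ c_n\sigma_{n,k}].$$
The outputs through time $k$ do not depend on these $n$ signs. Hence $\mathbb E[W_k\hat x_{k|k}]=0$ for any fixed observer, and
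$$\mathbb E\sum_kW_k\tilde x_k=\sum_j\sqrt{\frac{\ell_n}{\ell_j}}\,\frac{c_j(1-e^{-1})}{1-a_j}\ge\sqrt2(1-e^{-1})\,n\sqrt{\ell_n}.$$
Here we used $c_j/(1-a_j)=\sqrt{\coth(1/(2\ell_j))}\ge\sqrt{2\ell_j}$.

For each choice of signs,
$$\sum_kW_k\tilde x_k\le\sqrt{\ell_n}\,\gamma(\mathcal O;W)\|\omega\|.$$
Some choice therefore satisfies
$$\gamma(\mathcal O;W)\ge\sqrt2(1-e^{-1})\sqrt{n/(1+c_1^2)}.$$

On the other hand, a silent trajectory ending at $\chi$ has noise energy at least $\|\chi\|^2$. Its weighted state energy is at most
$$\sum_{i\ge0}\Big(\sum_jc_ja_j^i|\chi_j|\Big)^2\le\|J\|\|\chi\|^2 .$$
Thus $\gamma^\star(W)\le\|J\|^{1/2}$ for every choice of signs. Since $\sqrt2(1-e^{-1})>0.89$, a large $q$ proves (b).

In both parts, $\gamma^\star>0$ follows from (6) at $\tau=0$. ∎

### F. Proof of Theorem 5

Take $\zeta\in\mathcal S_\tau$ and the silent trajectory given by (S). Put
$$x_k'=\theta^{-k}x_k,\qquad d_k'=\theta^{-k}d_k,\qquad v_k'=\theta^{-k}v_k .$$
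This is again a silent trajectory of (1), with process noise
$$w_{k-1}'=\theta^{-(k-1)}w_{k-1}+(1-\theta)x_k' .$$
Apart from the last term, each component of $\xi_k$ is multiplied by at most $\theta^{-k}$. Taking norms through time $\tau$ and using (6),
$$\|\omega'\|\le\|\zeta\|+\frac{1-\theta}{\eta_w}\|x'\|\le\|\zeta\|+\epsilon\|\omega'\| .$$
Therefore, for $k\le\tau$,
$$\|\omega'\|\le\frac{\|\zeta\|}{1-\epsilon},\qquad E_k^x\zeta=x_k',\qquad E_k^d\zeta=\theta^{-1}d_{k-1}'.\tag{11}$$

Since $\theta\ge1-\epsilon$, (6) and (11) give $\gamma_\theta(W)\le c_\epsilon\gamma^\star(W)$ for state weights and for input weights. Lemma 2 proves (a).

If $\|\omega_j\|\le1$ for all $j$, then $\|\xi_j\|^2\le2$. Hence
$$\theta^{2k}\sum_{j\le k}\|\zeta_j\|^2\le\frac2{1-\theta^2}\le\frac{2\kappa}{\epsilon}.$$
Together with $\tilde s_k=\theta^kE_k\zeta$ and $E_kE_k^\top=P_k$, this proves (b).

The rows of $E_k$ lie in $\mathcal S_k$. Thus $\|P_k^x\|^{1/2}$ and $\|P_k^d\|^{1/2}$ are the suprema of $\|E_k^x\zeta\|$ and $\|E_k^d\zeta\|$ over the unit ball of $\mathcal S_k$. For such $\zeta$, multiply the primed trajectory by $1-\epsilon$. By (11), its noise energy is then at most one, so it obeys $b\equiv1$. Equations (6) and (9) yield
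$$\|P_k^x\|^{1/2}\le c_\epsilon\min\{\rho_k^x,\kappa\eta_w\},\qquad \|P_k^d\|^{1/2}\le c_\epsilon\rho_{k-1}^d ,$$
which proves (c). ∎

### G. Proof of Theorem 6

Put $a=1-1/m$ and
$$A^1=\begin{bmatrix}a&0\\0&0\end{bmatrix},\qquad A^2=\begin{bmatrix}0&0\\ \sqrt m&0\end{bmatrix},\qquad C=\frac{I}{10\alpha m}.$$
Write $\lambda_k$ for the weight of $A^2$, and write $\omega_k^w=(g_k,g_k')$.

*Part (a).* The estimate $10\alpha m\,y_k$ gives $\rho_k^x\le10\alpha m$.

For the energy gain, we use the zero estimate. The first state coordinate satisfies
$$x_k^{(1)}=f_{k-1}+g_k,\qquad f_k=(1-\lambda_k)a\,x_k^{(1)},\qquad f_{-1}=0 .$$
Comparison with convolution by $(a^k)_{k\ge0}$ gives $\|x^{(1)}\|\le m\|g\|$. Since $\lambda_k^2\le1-(1-\lambda_k)^2a^2$,
$$
\begin{aligned}
\sum_k\lambda_k^2(x_k^{(1)})^2&\le\sum_k\big((x_k^{(1)})^2-f_k^2\big)\le\sum_k\big((x_k^{(1)})^2-f_{k-1}^2\big)\\
&=\sum_k\big(2x_k^{(1)}g_k-g_k^2\big)\le2m\|g\|^2 .
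\end{aligned}
$$
The second coordinate satisfies $x_0^{(2)}=g_0'$ and $x_{k+1}^{(2)}=\sqrt m\,\lambda_kx_k^{(1)}+g_{k+1}'$. Therefore
$$\|x\|\le\sqrt3\,m\|g\|+\|g'\|\le2m\|\omega\|,$$
and $\gamma_x^\star\le2m$.

*Part (b).* Take $\lambda_k=0$ for $k<m-1$ and $\lambda_{m-1}=1$. Set $g_0=\dots=g_{m-1}=1$, and let all other noise vanish. Then
$$\|x_m\|=m^{3/2}(1-a^m)\ge(1-e^{-1})m^{3/2},\qquad \|x\|^2\le2m^3 .$$
The same outputs arise from $x\equiv0$ and $v=y$. Applying (2) to that second trajectory gives
$$\|\hat x_{m|m}\|\le2\alpha m\|y\|\le\frac{\sqrt2}{5}m^{3/2}.$$
On the first trajectory, the error is therefore at least
$$\Big(1-e^{-1}-\frac{\sqrt2}{5}\Big)m^{3/2}>\frac{m^{3/2}}3 .\qquad∎$$
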